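\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{amssymb,enumitem,hyperref}
\DeclareMathOperator\tr{Tr}
\DeclareMathOperator\sgn{sgn}
\DeclareMathOperator\KL{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\Reg}{\mathrm{Reg}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title[Minimax regret of $q$-learning]{Minimax regret of $q$-learning with controlled drift and volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the minimax regret exponent of model-free learning for uniformly elliptic controlled diffusions, given an arbitrary finite class of functions that contains the optimal value function and $q$-function.
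If only the drift is controlled, the regret over $N$ episodes is $N^{1/2+o(1)}$ in every dimension.
If the volatility is controlled and the data are $\alpha$-H\"older, $0\le\alpha\le1$, the exponent in dimension $d$ is $(d+1+\alpha)/(d+2+2\alpha)$: a $q$-learning algorithm attains it for every ellipticity constant, and no algorithm attains a smaller one for all ellipticity constants.
For the entropy-regularized problem the same algorithm has logarithmic regret, given a diffuse initial law when the volatility is controlled.
\end{abstract}

\maketitle

\section{Introduction}

Reinforcement learning (RL) in continuous time seeks to control a diffusion with unknown coefficients from its observed trajectories. Wang, Zariphopoulou and Zhou \cite{WZZ} modeled exploration by entropy-regularized relaxed controls. Jia and Zhou \cite{JZ} then introduced the $q$-function and characterized it, together with the value function, by a martingale condition. Algorithms that enforce this condition over a class of candidate functions are called $q$-learning. They are model-free, in that they never fit the coefficients of the diffusion.

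Tang and Zhou \cite{TZ} gave the first regret analysis of $q$-learning for nonlinear problems. For Lipschitz parameterizations they bound the regularized regret over $N$ episodes by $N^{3/4}$, up to a logarithm. Their volatility is uncontrolled, and they assume that the mean dynamics of the stochastic approximation are stable and dissipative. For the original, unregularized objective, their bound contains a term linear in $N$. They ask whether the stability assumptions follow from conditions on the model, what happens when the volatility is controlled, and what the optimal rates are.

Several works bear on these questions. Huang, Jia and Zhou \cite{HJZ} prove $N^{3/4}$ regret for a class of linear--quadratic problems with controlled volatility, and leave general function approximation open. Mou \cite{Mou} shows that ellipticity makes value function approximation stable without Bellman completeness. His results concern off-policy data, convex classes and uncontrolled volatility; see also \cite{YZYZ} for off-policy guarantees. Ma, Wang, Zhang and Zhou \cite{MWZZ} give convergent algorithms for a known volatility, which may be controlled in a special one-dimensional case. The regret bounds in \cite{BHX,ZYZYZ} are for algorithms that fit a model of the drift. To our knowledge, the optimal online regret with a general class of value functions was not known, even for drift control.

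The aim of this paper is to find it. We are given a finite class $\F$ of pairs $(J,q)$. Apart from bounds and regularity, we assume only that one pair solves the Hamilton--Jacobi--Bellman (HJB) equation, possibly up to an error. This is called \emph{realizability}, and for general Markov decision processes it does not suffice for efficient learning \cite{WAS}. When the error is zero and $\log|\F|=O(\log N)$, our results read as follows.
\begin{itemize}[itemsep=3pt]
\item With drift control, the regret for the original problem is $N^{1/2+o(1)}$, with constants free of the dimension $d$. The exponent is optimal (Theorem \ref{thm:upper} and Example \ref{ex}).
\item With volatility control and $\alpha$-H\"older data, $0\le\alpha\le 1$, the regret is at most
\[
N^{\frac{d+1+\alpha}{d+2+2\alpha}+o(1)},
\]
and this exponent is optimal over uniformly elliptic problems (Theorems \ref{thm:upper} and \ref{thm:lower}). It equals $\frac{d+2}{d+4}$ for Lipschitz data and $\frac{d+1}{d+2}$ for bounded data. Thus volatility control creates a curse of dimensionality even when the function class is small.
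\item For the regularized problem, the regret is $O(\log|\F|\log N)$. This holds with volatility control too, if the initial law is diffuse (Theorem \ref{thm:log}).
\end{itemize}
The second item is the main result. Our algorithm is not the stochastic gradient scheme of \cite{TZ}. It searches over $\F$, and we make no claim of computational efficiency.

The algorithm compares candidates in pairs. This idea goes back to Le Cam and Birg\'e \cite{Birge}, and was used for value functions by Xie and Jiang \cite{XJ}. Our tests exploit the fact that a trajectory reveals the whole Bellman residual except for a first-order term. Ellipticity absorbs that term, in the spirit of \cite{Mou}. Exploration is by optimism \cite{JKALS}, and the errors are summed by the coverability argument of \cite{XFBJK}; see \cite{AFK,LVC} for $L^p$ variants. The lower bound rests on self-similar solutions of the Fokker--Planck equation, which concentrate on any prescribed branch of a Cantor set and avoid the other branches. The construction is related to the laminates of \cite{AFS}, adapted to one-dimensional parabolic equations in \cite{DL}, and to the product tensors in \cite{Serre}.

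Section \ref{sc2} sets up the control and learning problems. Section \ref{sc3} presents the algorithm and its basic estimate. The regret bounds are stated and proved in Section \ref{sc4}, and Section \ref{sc5} lists some open problems.

\section{Background}\label{sc2}

We use the following notation.
\begin{itemize}[itemsep=3pt]
\item $|\cdot|$ is the Euclidean norm or the cardinality of a finite set, and $|\cdot|_\infty$ is the sup-norm. $\KL(\cdot\|\cdot)$ is the relative entropy.
\item For $\alpha\in[0,1]$ and a function $\varphi(t,x,a)$,
\[
\|\varphi\|_\alpha:=|\varphi|_\infty+\sup_{a,\,(t,x)\ne(s,y)}\frac{|\varphi(t,x,a)-\varphi(s,y,a)|}{(|t-s|^{1/2}+|x-y|)^\alpha}.
\]
In particular $\|\cdot\|_0$ is equivalent to $|\cdot|_\infty$.
\item $C$ and $c$ are positive constants that may differ between occurrences.
\end{itemize}

\subsection{Classical control problem}
The action space $\A$ is a compact metric space. The state $X_t\in\R^d$ follows
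\begin{equation}\label{eq:sde}
dX_t=b(t,X_t,a_t)\,dt+\sigma(t,X_t,a_t)\,dW_t,\qquad X_0\sim\omega,
\end{equation}
where $W$ is a $d$-dimensional Brownian motion and $\omega$ has a finite first moment. A point mass is allowed. Write $\Sigma=\sigma\sigma^T$. The optimal value is
\begin{equation}\label{eq:V}
V:=\sup_{a}\E\Big[\int_0^Tr(t,X_t,a_t)\,dt+h(X_T)\Big],
\end{equation}
where the supremum is over progressively measurable controls.

The learner knows $h$ and $\omega$, but not $b,\sigma,r$. It plays $N\ge2$ episodes, each with a fresh initial state and Brownian motion. In each episode it observes the path of $X$ and the running rewards. Its actions are constant between the points of a finite time grid of its choice, and may depend on past observations and on independent randomization. Let $V_n$ be the expected reward of episode $n$, given the history before that episode. The regret is
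\[
\Reg_N:=\sum_{n=1}^N(V-V_n).
\]

\subsection{Exploratory control problem}
Fix a temperature $\gamma>0$ and a probability measure $\nu$ on $\A$. A relaxed control $\pi=(\pi_t)$ takes values in the probability densities with respect to $\nu$. The exploratory state process has drift $\int b\,\pi_t\,d\nu$ and covariance $\int\Sigma\,\pi_t\,d\nu$. Its value is
\[
V^\gamma(\pi):=\E\Big[\int_0^T\!\!\int_\A\big(r(t,X_t,a)-\gamma\log\pi_t(a)\big)\pi_t(a)\,\nu(da)\,dt+h(X_T)\Big],
\]
and $V^\gamma:=\sup_\pi V^\gamma(\pi)$. As in \cite{TZ}, the regularized regret of policies $\pi^1,\dots,\pi^N$ is $\sum_n(V^\gamma-V^\gamma(\pi^n))$. We refer to \eqref{eq:V} as the case $\gamma=0$, and in that case we take $\A$ finite.

\subsection{$q$-learning}
A \emph{candidate} is a pair $f=(J_f,q_f)$ with $J_f\in C^{1,2}([0,T]\times\R^d)$, $J_f(T,\cdot)=h$, and
\[
\max_aq_f(t,x,a)=0\quad\text{if }\gamma=0,\qquad\int_\A e^{q_f(t,x,a)/\gamma}\,\nu(da)=1\quad\text{if }\gamma>0.
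\]
Its Bellman residual is
\begin{equation}\label{eq:res}
\delta_f:=\hat\delta_f+b\cdot\nabla J_f,\qquad\text{where }\ \hat\delta_f:=\partial_tJ_f+\tfrac12\tr(\Sigma\nabla^2J_f)+r-q_f.
\end{equation}
So $\delta_f\equiv0$ exactly when $J_f$ solves the HJB equation and $q_f$ is its $q$-function. By It\^o's formula, the temporal difference process of \cite{JZ} satisfies
\begin{equation}\label{eq:TD}
dM^f_t:=dJ_f(t,X_t)+(r-q_f)\,dt=\delta_f\,dt+\nabla J_f^T\sigma\,dW_t.
\end{equation}
Here and below, functions are evaluated at $(t,X_t,a_t)$. Taking expectations gives, for every control,
\begin{equation}\label{eq:value}
\E\Big[\int_0^Tr\,dt+h(X_T)\Big]=\int J_f(0,\cdot)\,d\omega+\E\int_0^T(q_f+\delta_f)\,dt.
\end{equation}

To \emph{play $f$} with mesh $\tau$ means to choose an action at each time $t_j=j\tau$ and to hold it until $t_{j+1}$. If $\gamma=0$, the action maximizes $q_f(t_j,X_{t_j},\cdot)$. If $\gamma>0$, it is drawn from the Gibbs density $\pi_f:=e^{q_f/\gamma}$ at $(t_j,X_{t_j})$.

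\section{$q$-learning by pairwise tests}\label{sc3}

In this section we define the algorithm and show what it learns about the residual. The learner is given a finite class $\F$ of candidates and the constants in the following assumption.

\begin{assumption}\label{as}
There are $L\ge1$ and $\Delta\in[0,1]$ such that the following hold.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item $|b|\le L$ and $L^{-1}I\le\Sigma\le LI$.
\item $|J_f-h|,\ |\nabla J_f|,\ |\delta_f|\le L$ for all $f\in\F$. If $\gamma>0$, also $|q_f|\le L$.
\item $b$ and $\sigma$ are Lipschitz in $x$, uniformly in $(t,a)$. For some $\alpha_0\in(0,1)$ and $H<\infty$, the functions $b,\Sigma,r,q_f,\partial_tJ_f,\nabla J_f,\nabla^2J_f$ are continuous and have $\|\cdot\|_{\alpha_0}\le H$.
\item Some unknown $f^\dagger=(J^\dagger,q^\dagger)\in\F$ has a residual $\delta^\dagger$ with $|\delta^\dagger|_\infty\le\Delta$.
\end{enumerate}
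\end{assumption}

Throughout we use a mesh
\begin{equation}\label{eq:mesh}
\tau\le(C'N)^{-2/\alpha_0},\qquad\text{with } C'=C'(d,T,L,H,\alpha_0,\gamma)\text{ sufficiently large}.
\end{equation}
Except in Theorem \ref{thm:log}(ii), the constants in (iii) affect only the mesh.

Along a trajectory, $\Sigma(t,X_t,a_t)$ is the time derivative of the quadratic variation of $X$. Hence $\hat\delta_f(t,X_t,a_t)$ is observed for every $f$. So is the test function
\begin{equation}\label{eq:xi}
\xi_{fg}:=\sgn(\hat\delta_f-\hat\delta_g)\,\Big(|\hat\delta_f-\hat\delta_g|-L|\nabla J_f-\nabla J_g|-2\Delta\Big)_+,\qquad f,g\in\F.
\end{equation}
Fix $\varepsilon\in(0,1)$ and put $\ell:=\log(4|\F|^2/\varepsilon)$. The algorithm starts from $S_0\equiv0$ and performs the following steps for $n=1,\dots,N$.
\begin{enumerate}[itemsep=3pt]
\item Let $\F_n:=\{f\in\F:\max_gS_{n-1}(f,g)\le4L^3\ell\}$. Choose $f_n\in\F_n$ to maximize $\int J_f(0,\cdot)\,d\omega$. If $\F_n$ is empty, choose any $f_n\in\F$.
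\item Play $f_n$. Along the resulting trajectory, update
\[
S_n(f,g)=S_{n-1}(f,g)+\int_0^T\xi_{fg}\,dM^f_t-\int_0^T\Big(\tfrac12\xi_{fg}^2+\Delta|\xi_{fg}|\Big)dt.
\]
\end{enumerate}

Let $m_n$ be the occupation measure of episode $n$. That is, $\int\varphi\,dm_n$ is the expectation of $\int_0^T\varphi(t,X_t,a_t)\,dt$ in that episode, given the earlier history. Put $e_f:=|\xi_{ff^\dagger}|$ and $e_n:=e_{f_n}$.

\begin{theorem}\label{thm:est}
Let Assumption \ref{as} hold. There is $C=C(L,T)$ such that, with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:est}
f^\dagger\in\F_n\quad\text{and}\quad\sum_{k=1}^n\int e_n^2\,dm_k\le C\ell\qquad\text{for all }n\le N.
\end{equation}
\end{theorem}

Under Bellman completeness one usually proves such a bound for the squared residual itself. Here $e_n$ controls the residual only up to a multiple of $|\nabla J_{f_n}-\nabla J^\dagger|$, as the next lemma shows. In Section \ref{sc4} this term is removed by a bounded change of drift.

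\subsection{Auxiliary results}

\begin{lemma}\label{lem:xi}
For all $f,g\in\F$ we have $|\xi_{fg}|\le2L$ and
\begin{align}
\xi_{fg}(\delta_f-\delta_g)&\ge\xi_{fg}^2+2\Delta|\xi_{fg}|,\label{eq:xi1}\\
|\delta_f-\delta_g|&\le|\xi_{fg}|+2\Delta+2L|\nabla J_f-\nabla J_g|.\label{eq:xi2}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:res}, $\delta_f-\delta_g$ differs from $\hat\delta_f-\hat\delta_g$ by at most $L|\nabla J_f-\nabla J_g|$. Both inequalities follow from \eqref{eq:xi}. The first gives $|\xi_{fg}|\le|\delta_f-\delta_g|\le2L$.
\end{proof}

Let $A_n(f,g)$ and $B_n(f,g)$ be the sums, over the first $n$ episodes, of $\int_0^T\xi_{fg}^2\,dt$ and of $\int_0^T\xi_{fg}\nabla J_f^T\sigma\,dW_t$ respectively.

\begin{lemma}\label{lem:conc}
With probability at least $1-\varepsilon$, for all $n\le N$ and $f,g\in\F$,
\[
|B_n(f,g)|\le\tfrac18A_n(f,g)+4L^3\ell,\qquad\sum_{k=1}^n\int e_f^2\,dm_k\le2A_n(f,f^\dagger)+8L^2T\ell.
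\]
\end{lemma}
\begin{proof}
The stochastic integrals in $B_n$ have total quadratic variation at most $L^3A_n$. Hence $\exp\big((\pm B_n-A_n/8)/(4L^3)\big)$ are supermartingales. Next, $\E e^{-Y}\le e^{-\E Y/2}$ for $Y\in[0,1]$, and $\int_0^Te_f^2\,dt\le4L^2T$. Hence
\[
\exp\Big(\frac1{4L^2T}\Big[\frac12\sum_{k\le n}\int e_f^2\,dm_k-A_n(f,f^\dagger)\Big]\Big)
\]
is a supermartingale. There are at most $3|\F|^2$ of these processes. Each starts at $1$, so it ever exceeds $e^\ell$ with probability at most $e^{-\ell}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:est}}
We work on the event of Lemma \ref{lem:conc}. By \eqref{eq:TD} and $|\delta^\dagger|\le\Delta$,
\[
S_n(f^\dagger,g)\le-\tfrac12A_n(f^\dagger,g)+B_n(f^\dagger,g)\le4L^3\ell.
\]
So $f^\dagger$ is never rejected. By \eqref{eq:xi1}, $\xi_{ff^\dagger}\delta_f\ge e_f^2+\Delta e_f$ for every $f$. Therefore
\[
S_n(f,f^\dagger)\ge\tfrac12A_n(f,f^\dagger)+B_n(f,f^\dagger)\ge\tfrac38A_n(f,f^\dagger)-4L^3\ell.
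\]
Since $f_n\in\F_n$, we get $A_{n-1}(f_n,f^\dagger)\le22L^3\ell$. The second inequality of Lemma \ref{lem:conc} now bounds the terms $k<n$ in \eqref{eq:est}. The term $k=n$ is at most $4L^2T$. \qed

\section{Minimax regret}\label{sc4}

We state the results for the classical problem in Section \ref{sc41}, and for the exploratory problem in Section \ref{sc42}. The proofs are in Sections \ref{sc43} and \ref{sc44}.

\subsection{The classical problem}\label{sc41}

\begin{theorem}\label{thm:upper}
Let $\gamma=0$ and let Assumption \ref{as} hold. With probability at least $1-\varepsilon$, the algorithm of Section \ref{sc3} satisfies the following bounds.
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item If $\sigma$ does not depend on $a$, then, with $C=C(L,T)$,
\[
\Reg_N\le e^{C\sqrt{\log N}}\Big(\sqrt{|\A|\ell N}+\Delta N\Big).
\]
\item Let $\sigma$ be allowed to depend on $a$, and let $\alpha\in[0,1]$. Suppose that $\int e^{|x|/L}\,\omega(dx)\le L$, and that $\|b\|_\alpha,\|\nabla J_f\|_\alpha,\|\delta_f\|_\alpha\le L$ for all $f\in\F$. Then, with $C=C(d,L,T)$,
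\[
\Reg_N\le e^{C\sqrt{\log N}}\Big((|\A|\ell)^{\frac{1+\alpha}{d+2+2\alpha}}N^{\frac{d+1+\alpha}{d+2+2\alpha}}+\Delta N\Big).
\]
\end{enumerate}
\end{theorem}

The algorithm does not need to know $\alpha$, or whether the volatility is controlled. The next theorem shows that the exponent in (ii) cannot be lowered.

\begin{theorem}\label{thm:lower}
Fix $d\ge1$, $T>0$, $\alpha\in[0,1]$, $\eta>0$ and any initial law $\omega$. There are $L,c>0$ such that, for all large $N$, there are a class $\F$ with $|\F|\le N$ and a finite family of models with the following properties.
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item Each model satisfies Assumption \ref{as} with $\gamma=\Delta=0$ and $|\A|=d+1$. Moreover $\|b\|_\alpha,\|r\|_\alpha,\|\nabla J_f\|_\alpha,\|\delta_f\|_\alpha\le L$ for all $f\in\F$.
\item The models share $r$, $h$ and $\sigma$, and $\sigma$ depends on the action only.
\item For every learning algorithm, there is a model in the family under which
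\[
\Reg_N\ge cN^{\frac{d+1+\alpha}{d+2+2\alpha}-\eta}\qquad\text{with probability at least }1/2.
\]
\end{enumerate}
\end{theorem}

We add three comments. First, the lower bound covers model-based algorithms and every schedule for annealing the temperature. The ellipticity constant depends on $\eta$, but not on $N$.

Second, the exponent has a simple explanation. Up to small powers of $\rho$, volatility control can keep the state for a time $\rho$ in a set of volume $\rho^{d+1}$ made of parabolic cubes of size $\rho$. There are $\rho^{-d-1}$ such sets, and any one of them may hide a favorable drift of size $\rho^\alpha$. Testing one set costs regret $\rho^{-\alpha}$, while ignoring all of them costs $N\rho^{1+\alpha}$. The two total costs balance when $N=\rho^{-d-2-2\alpha}$.

Third, infinite classes reduce to finite ones. Suppose that $(\partial_tJ,\nabla J,\nabla^2J,q)$ is Lipschitz, in the sup-norm, in a parameter ranging over a bounded subset of $\R^D$. A $1/N$-net then has $\log|\F|=O(D\log N)$, and it increases $\Delta$ by $O(1/N)$. No convexity or identifiability is needed. Note that our $\Delta$, unlike that of \cite{TZ}, also involves the derivatives of the value function.

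\subsection{The exploratory problem}\label{sc42}

\begin{theorem}\label{thm:log}
Let $\gamma>0$ and let Assumption \ref{as} hold. Suppose that either
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item $\sigma$ does not depend on $a$, or
\item $\omega$ has a density whose logarithm is $L$-Lipschitz.
\end{enumerate}
Then, with probability at least $1-\varepsilon$, the policies $\pi^n=\pi_{f_n}$ satisfy $V^\gamma-V^\gamma(\pi^n)\le C(\ell/n+\Delta)$ for all $n\le N$. In particular,
\[
\sum_{n=1}^N\big(V^\gamma-V^\gamma(\pi^n)\big)\le C(\ell\log N+\Delta N).
\]
In case (i), $C=C(L,T,\gamma)$. In case (ii), $C$ also depends on $d,H,\alpha_0$.
\end{theorem}

\begin{example}\label{ex}\em
Let $d=1$, $\A=\{-1,1\}$, $b=\theta a$, $\sigma=1$, $r=0$ and $h(x)=x$, with $\nu$ uniform.

For $\gamma=0$, the optimal pair is $J=x+|\theta|(T-t)$, $q=\theta a-|\theta|$. Take $\theta=\pm(4NT)^{-1/2}$. The two laws of the data have relative entropy $1/2$, so their total variation distance is at most $1/2$. The wrong action costs $2|\theta|$ per unit time. Hence one of the two expected regrets is at least $\sqrt{NT}/4$, and the exponent in Theorem \ref{thm:upper}(i) is optimal.

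For $\gamma>0$ and $\theta\in[-1,1]$, the optimal pair is $J=x+\gamma(T-t)\log\cosh(\theta/\gamma)$, $q=\theta a-\gamma\log\cosh(\theta/\gamma)$. Theorem \ref{thm:log}, applied to a net, gives regret $O(\log^2N)$. On the other hand, by Pinsker's inequality the regret of episode $n$ is at least $\frac\gamma2\E\int_0^T(\int a\pi^n_t\,d\nu-\tanh(\theta/\gamma))^2dt$. The available Fisher information is at most $nT$, so the van Trees inequality bounds the average of this quantity over a smooth prior below by $c/n$. Regret of order $\log N$ is therefore unavoidable.
\end{example}

\subsection{Proofs of the upper bounds}\label{sc43}
We work on the event \eqref{eq:est}. The first lemma bounds the regret of one episode by $e_n$.

\begin{lemma}\label{lem:one}
If $\gamma=0$, there is $C=C(L,T)$ such that $V-V_n\le C$ and
\[
V-V_n\le e^{C\sqrt{\log N}}\Big(\int e_n\,dm_n+\Delta+\frac1N\Big).
\]
\end{lemma}
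\begin{proof}
Condition on the earlier episodes, and write $f=f_n$ and $u=J_f-J^\dagger$. Put
\[
G:=-\int_0^Tq^\dagger\,dt\ge0,\qquad Y:=\int_0^T(e_f+2\Delta+|q_f|)\,dt.
\]
Since $q^\dagger\le0$, \eqref{eq:value} for $f^\dagger$ gives $V-V_n\le2T\Delta+\E G$. Along the trajectory $q_f$ vanishes at the grid times. So Assumption \ref{as}(iii) and \eqref{eq:mesh} show that $\int_0^T|q_f|\,dt$ has $L^2$-norm at most $1/N$. By \eqref{eq:TD},
\begin{equation}\label{eq:du}
du(t,X_t)=(\delta_f-\delta^\dagger+q_f-q^\dagger)\,dt+\nabla u^T\sigma\,dW_t,\qquad u(T,\cdot)=0.
\end{equation}
As $u$, $\nabla u$ and $\delta_f-\delta^\dagger$ are bounded by $2L$, this identity gives $\E G^2\le C$. In particular $V-V_n\le C$. Also $\E Y^2\le C$.

Let $\theta_t:=2L^{3/2}\sigma^T\nabla u/|\sigma^T\nabla u|$, with $0/0=0$. Define $\QQ$ by
\[
\frac{d\QQ}{d\PP}=Z:=\exp\Big(\int_0^T\theta_t\cdot dW_t-\frac12\int_0^T|\theta_t|^2dt\Big).
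\]
Under $\QQ$, the drift in \eqref{eq:du} gains the term $2L^{3/2}|\sigma^T\nabla u|\ge2L|\nabla u|$. Hence \eqref{eq:xi2} gives
\[
\E^\QQ[G-Y]\le-\int u(0,\cdot)\,d\omega\le0.
\]
The last inequality holds by the choice of $f_n$, because $f^\dagger\in\F_n$.

It remains to return to $\PP$. Set
\begin{equation}\label{eq:K}
K:=\exp\big(2L^3T+\sqrt{32L^3T\log N}\big).
\end{equation}
The exponential martingale inequality gives $\PP(|\log Z|>\log K)\le2N^{-4}$. Also $\E Z^4\le C$. By H\"older's inequality,
\[
\E G\le K\,\E^\QQ G+C/N,\qquad\E^\QQ Y\le K\,\E Y+C/N.
\]
Thus $\E G\le K^2\E Y+CK/N$, which proves the lemma.
\end{proof}

The next lemma is a form of the coverability argument of \cite{XFBJK}.

\begin{lemma}\label{lem:cover}
Let $\mu$ be a measure of total mass $|\mu|<\infty$. Let $p_n\in[0,1]$ and $\varphi_n\ge0$ be measurable functions with $\sum_{k\le n}\int\varphi_n^2p_k\,d\mu\le\Gamma$ for all $n\le N$. Then
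\[
\sum_{n=1}^N\int\varphi_np_n\,d\mu\le\sqrt{\Gamma N|\mu|(1+\log N)}.
\]
\end{lemma}
\begin{proof}
Let $P_n=\sum_{k\le n}p_k$. Pointwise, with $0/0=0$,
\[
\sum_n\frac{p_n^2}{P_n}\le\sum_np_n\min(1,1/P_n)\le\int_0^N\min(1,1/s)\,ds=1+\log N.
\]
Apply the Cauchy--Schwarz inequality to the product of $\varphi_n\sqrt{P_n}$ and $p_n/\sqrt{P_n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Lemma \ref{lem:one}, it suffices to bound $\sum_n\int e_n\,dm_n$.

(i) Let $\mu_0$ be the occupation measure on $[0,T]\times\R^d$ of the solution of $dX_t=\sigma(t,X_t)\,dW_t$, $X_0\sim\omega$. By Girsanov's theorem, the law of episode $n$ has a density $Z'$ with respect to a measure under which $X$ solves this equation. Since $|\sigma^{-1}b|\le L^{3/2}$, we have $\PP(Z'>K)\le2N^{-4}$, with $K$ as in \eqref{eq:K}.

Split $m_n$ according to whether $Z'\le K$. The first part is dominated by $\mu:=K\mu_0\otimes(\text{counting measure on }\A)$. The second has mass at most $2TN^{-4}$. Lemma \ref{lem:cover} and \eqref{eq:est} give
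\[
\sum_n\int e_n\,dm_n\le C\sqrt{K|\A|\ell N\log N}+C.
\]

(ii) We may assume $|\A|\ell\le N$, since $V-V_n\le C$. Let $\rho\in(0,1]$. Under any control, $\PP(\sup_t|X_t|>R)\le1/N$ for $R=C\log N$. Cover $[0,T]\times\{|x|\le R\}$ by disjoint grid cells of duration $\rho^2$ and spatial side $\rho$. Restrict each $m_n$ to these cells; this changes the sum by at most $C$. Let $\mu$ be $\rho^{-d}$ times the product of Lebesgue measure on the cells and counting measure on $\A$. Then
\[
|\mu|\le C\rho^{-d}|\A|(\log N)^d.
\]
By \eqref{eq:res} and \eqref{eq:xi}, $\|e_n\|_\alpha\le C$. Write $e_n=e_n'+e_n''$, where $e_n'$ is the infimum of $e_n$ over the cell, for each fixed action. Both terms lie in $[0,e_n]$, and $e_n''\le C\rho^\alpha$.

Each $e'_n$ is constant on cells. So, for this term, we may replace every $m_k$ by its average on each cell. A cell has $m_k$-mass at most $\rho^2$ and volume $\rho^{d+2}$. Hence the averaged measures are dominated by $\mu$, and Lemma \ref{lem:cover} applies.

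For $e_n''$ we use Krylov's estimate \cite[Theorem 2.3.4]{Kry80}: under Assumption \ref{as}(i), every control satisfies
\[
\E\int_0^T|\varphi(t,X_t)|\,dt\le C(d,L,T)\,\|\varphi\|_{L^{d+1}([0,T]\times\R^d)}.
\]
By duality, the $(t,x)$-marginal of $m_n$ has a density $p$ with $\int p^{1+1/d}\le C$. The part of $m_n$ on $\{p>\rho^{-d}\}$ therefore has mass at most $C\rho$, and contributes at most $C\rho^{1+\alpha}$ to $\int e_n''\,dm_n$. The remaining part is dominated by $\mu$, and Lemma \ref{lem:cover} applies again. Altogether,
\[
\sum_n\int e_n\,dm_n\le C+CN\rho^{1+\alpha}+C\sqrt{\rho^{-d}|\A|\ell N(\log N)^{d+1}}.
\]
Choose $\rho=(|\A|\ell/N)^{1/(d+2+2\alpha)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
For $g\in\F$, let $\PP^g$ be the law of the exploratory state process under $\pi_g$, and write
\[
[\varphi]_g:=\E^g\int_0^T|\varphi(t,X_t)|^2dt.
\]
We abbreviate the indices $f_n$ and $f^\dagger$ to $n$ and $\dagger$. For $f\in\F$, put $u=J_f-J^\dagger$ and $w=q_f-q^\dagger$. Let $\bar w_f(t,x)$ and $\bar e_f(t,x)$ be the $L^2(\nu)$-norms of $w$ and of $e_f+2\Delta$.

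\emph{Step 1: the regret is quadratic in $w$.} Since $q^\dagger=\gamma\log\pi_\dagger$, It\^o's formula gives, for any relaxed control,
\[
V^\gamma(\pi)=\int J^\dagger(0,\cdot)\,d\omega+\E\int_0^T\Big(\int\delta^\dagger\pi_t\,d\nu-\gamma\KL(\pi_t\|\pi_\dagger)\Big)dt.
\]
All the Gibbs densities lie in $[e^{-L/\gamma},e^{L/\gamma}]$. So $\KL(\pi_f\|\pi_\dagger)\le\int(\pi_f-\pi_\dagger)^2/\pi_\dagger\,d\nu\le C\bar w_f^2$, and
\begin{equation}\label{eq:quad}
V^\gamma-V^\gamma(\pi_f)\le2T\Delta+C[\bar w_f]_f.
\end{equation}

\emph{Step 2: the sampling error.} We argue as in \cite{JOZ}. Let $\mathcal L^a$ be the generator of \eqref{eq:sde}, and fix $f,g\in\F$. By Schauder theory there is $\psi\in C^{1+\alpha_0/2,2+\alpha_0}$, with $\psi(T,\cdot)=0$, such that
\[
\Psi:=\partial_t\psi+\mathcal L^a\psi+e_f^2\quad\text{satisfies}\quad\int\Psi\,\pi_g\,d\nu=0.
\]
The norm $\|\Psi\|_{\alpha_0}$ is bounded in terms of $d,T,L,H,\alpha_0,\gamma$. By It\^o's formula, the expectation of $\int_0^Te_f^2\,dt$ when $g$ is played differs from $\E^g\int_0^T\!\int e_f^2\pi_g\,d\nu\,dt$ by $\E\int_0^T\Psi(t,X_t,a_t)\,dt$. At grid times $\Psi$ has mean zero. So by \eqref{eq:mesh} the difference is at most $1/N$. Since $\pi_g\ge e^{-L/\gamma}$, \eqref{eq:est} yields
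\begin{equation}\label{eq:est2}
\sum_{k=1}^n[\bar e_n]_k\le C(\ell+n\Delta^2).
\end{equation}

\emph{Step 3: a linear inequality for $u$.} By \eqref{eq:res} and \eqref{eq:xi}, for every action,
\begin{equation}\label{eq:pde1}
\big|\partial_tu+\tfrac12\tr(\Sigma\nabla^2u)-w\big|\le e_f+2\Delta+L|\nabla u|.
\end{equation}
Let $\bar\pi$ be the average, over $s\in[0,1]$, of the probability densities proportional to $e^{(q^\dagger+sw)/\gamma}$. The function $s\mapsto\gamma\log\int e^{(q^\dagger+sw)/\gamma}d\nu$ vanishes at $0$ and at $1$. Integrating its derivative gives $\int w\bar\pi\,d\nu=0$. We average \eqref{eq:pde1} against the bounded density $\bar\pi$ and obtain
\begin{equation}\label{eq:pde2}
\big|\partial_tu+\tfrac12\tr(\bar\Sigma\nabla^2u)\big|\le C(\bar e_f+|\nabla u|),\qquad\bar\Sigma:=\int\Sigma\bar\pi\,d\nu.
\end{equation}

\emph{Step 4: case (i).} Here $\bar\Sigma=\Sigma$, so \eqref{eq:pde1} and \eqref{eq:pde2} give $\bar w_f\le C(\bar e_f+|\nabla u|)$. It\^o's formula for $e^{\lambda t}u^2$ under $\PP^g$ gives
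\[
\E^g\int_0^Te^{\lambda t}\big(\lambda u^2+L^{-1}|\nabla u|^2\big)dt\le C\,\E^g\int_0^Te^{\lambda t}|u|(\bar e_f+|\nabla u|)\,dt.
\]
For $\lambda$ large, Young's inequality yields $[\nabla u]_g\le C[\bar e_f]_g$. Hence
\begin{equation}\label{eq:stab}
[\bar w_f]_g\le C[\bar e_f]_g\qquad\text{for all }f,g\in\F.
\end{equation}
The drifts under $\PP^f$ and $\PP^\dagger$ differ by at most $C\bar w_f$. By Girsanov's theorem and \eqref{eq:stab},
\[
\KL(\PP^f\|\PP^\dagger)\le C[\bar e_f]_f,\qquad\KL(\PP^\dagger\|\PP^f)\le C[\bar e_f]_\dagger.
\]
For $0\le Y\le C$ and $\eta>0$, the entropy inequality gives
\[
\E^\PP Y\le\eta\KL(\PP\|\QQ)+\eta\log\E^\QQ e^{Y/\eta}\le\eta\KL(\PP\|\QQ)+C_\eta\E^\QQ Y.
\]
Take $Y=\int_0^T\bar e_n^2\,dt$ and $\eta$ small, and put $x_n:=[\bar e_n]_\dagger$. The choices $(\PP,\QQ)=(\PP^n,\PP^\dagger)$ and $(\PP^\dagger,\PP^k)$ give
\[
[\bar e_n]_n\le Cx_n,\qquad x_n\le\tfrac14x_k+C[\bar e_n]_k.
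\]
Average the second inequality over $n/2\le k<n$ and use \eqref{eq:est2}. For a suitable $C_0$, we get $x_1\le C_0\ell$ and
\[
x_n\le\tfrac14\max_{n/2\le k<n}x_k+C_0(\ell/n+\Delta^2),\qquad n\ge2.
\]
By induction, $x_n\le2C_0(\ell/n+\Delta^2)$. Now \eqref{eq:quad} and \eqref{eq:stab} prove the claim.

\emph{Step 5: case (ii).} Denote the initial density by $\omega(x)$. Under $\PP^g$ the coefficients are bounded, H\"older continuous and uniformly elliptic. The transition density therefore lies between $c\,t^{-d/2}e^{-C|x-y|^2/t}$ and $Ct^{-d/2}e^{-c|x-y|^2/t}$; see \cite{MPZ}. Since $\log\omega$ is Lipschitz, the density of $X_t$ lies between $c\,\omega$ and $C\omega$. So every $[\varphi]_g$ is comparable to $\iint|\varphi|^2\omega\,dx\,dt$, and \eqref{eq:est2} gives
\[
\iint\bar e_n^2\,\omega\,dx\,dt\le C(\ell/n+\Delta^2).
\]
Let $\phi$ be a mollification of $\frac12\log\omega$ at unit scale. Then $\phi-\frac12\log\omega$, $\nabla\phi$ and $\nabla^2\phi$ are bounded. The function $U=e^\phi u$ belongs to $W^{1,2}_2((0,T)\times\R^d)$ and vanishes at $T$. By \eqref{eq:pde2}, it solves a linear equation with principal part $\partial_t+\frac12\tr(\bar\Sigma\nabla^2)$, bounded measurable lower-order coefficients, and a source bounded by $Ce^\phi\bar e_f$.

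The matrix $\bar\Sigma$ is uniformly elliptic and H\"older continuous. The $L^2$ estimate for such equations \cite[Chapter 5]{Kry08} gives $\|U\|_{W^{1,2}_2}\le C\|e^\phi\bar e_f\|_{L^2}$. Together with \eqref{eq:pde1}, this shows $\iint\bar w_f^2\,\omega\le C\iint\bar e_f^2\,\omega$. We conclude by \eqref{eq:quad}.
\end{proof}

\subsection{Proof of the lower bound}\label{sc44}
After a linear change of time we may take $T=1$. Write $z=(z_0,\dots,z_d)=(t,x)$, and put
\[
D_0=\partial_{z_0},\qquad D_k=-\tfrac12\partial_{z_k}^2\quad(1\le k\le d).
\]
A \emph{flow} is a smooth map $v:\R^{d+1}\to(0,\infty)^{d+1}$ such that
\begin{equation}\label{eq:flow}
\sum_{k=0}^dD_kv_k=0.
\end{equation}
Equivalently, $v_0$ solves the Fokker--Planck equation with zero drift and covariance $\mathrm{diag}(v_1/v_0,\dots,v_d/v_0)$. Translations, parabolic dilations and multiplication by positive constants preserve flows. Let $\mathbf 1=(1,\dots,1)$ and $\mathcal I=(2/5,3/5)$.

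If no $v_k$ depends on $z_k$, then \eqref{eq:flow} holds trivially. The first lemma localizes such solutions.

\begin{lemma}\label{lem:block}
There are $\vartheta\in(0,1)$ and a compact set $Q_0\subset(0,1)^{d+1}$, depending only on $d$, with the following property. Let $\bar v\in(0,\infty)^{d+1}$ satisfy $\max_{i,k}\bar v_i/\bar v_k\le R$. Let $\varphi_0,\dots,\varphi_d\in C_c^\infty(\mathcal I)$ satisfy $\varphi_k>-1$ and $\int|\varphi_k|\le\vartheta/R$. Then there is a flow $v$ with $v=\bar v$ outside $Q_0$ and
\[
v_i(z)=\bar v_i\prod_{k\ne i}\big(1+\varphi_k(z_k)\big)\qquad\text{on }\mathcal I^{d+1}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal I'=(1/3,2/3)$. Add to $\varphi_k$ a linear combination of two fixed bumps, supported in $\mathcal I'\setminus\overline{\mathcal I}$, so that its integral and first moment vanish. The coefficients are $O(\vartheta/R)$. For small $\vartheta$ we still have $\varphi_k>-1$, and now
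\[
\varphi_k=D_k\Phi_k,\qquad\Phi_k\in C_c^\infty(\mathcal I'),\qquad|\Phi_k|\le C\vartheta/R.
\]
Fix $\chi_0,\dots,\chi_d\in C_c^\infty((0,1))$, with values in $[0,1]$ and equal to $1$ on $\mathcal I'$, such that $\chi_k=1$ near the support of $\chi_{k+1}$. Put $Q_k=(\operatorname{supp}\chi_k)^{d+1}$ and $\psi_k(z)=\prod_{j\ne k}\chi_k(z_j)$.

Start from $v=\bar v$. For $k=0,\dots,d$ in turn, make the simultaneous replacements
\begin{equation}\label{eq:step}
v_i\leftarrow v_i\big(1+\psi_k\varphi_k(z_k)\big)\quad(i\ne k),\qquad v_k\leftarrow v_k-\Phi_k(z_k)\sum_{i\ne k}v_iD_i\psi_k.
\end{equation}
We claim that before step $k$ the map $v$ is a flow, and that
\begin{equation}\label{eq:inv}
v_i=\bar v_i\prod_{j<k,\ j\ne i}\big(1+\varphi_j(z_j)\big)\quad\text{near }Q_k,\text{ for all }i.
\end{equation}
This is clear for $k=0$. Suppose that it holds for $k$. The change \eqref{eq:step} is supported in $Q_k$, where $v_i$ depends on neither $z_i$ nor $z_k$. So the left side of \eqref{eq:flow} changes by
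\[
\varphi_k\sum_{i\ne k}v_iD_i\psi_k-(D_k\Phi_k)\sum_{i\ne k}v_iD_i\psi_k=0.
\]
The components $i\ne k$ stay positive. At a point of $Q_k$ where $D_i\psi_k\ne0$ we have $z_i\notin\mathcal I'$. There $\varphi_i(z_i)=0$, and \eqref{eq:inv} gives $v_i/v_k=\bar v_i/\bar v_k\le R$. So $v_k$ is multiplied by at least $1-C\vartheta$, which is positive for small $\vartheta$. Finally, $\psi_k=1$ near $Q_{k+1}$, which gives \eqref{eq:inv} for $k+1$. At the last step, $\psi_d=1$ on $\mathcal I^{d+1}$ gives the stated formula.
\end{proof}

We next define the Cantor sets. Fix an integer $B\ge1/\vartheta$, and set
\[
\rho:=\frac1{20B},\qquad\beta:=(\vartheta B)^d\rho^{d+1}=\frac{\vartheta^d}{20^{d+1}B}.
\]
For $1\le j\le B$, let $\mathcal I_j=\frac25+[(4j-2)\rho,(4j-1)\rho]$. The open $\rho$-neighborhoods of these intervals are disjoint subsets of $\mathcal I$.

The unit cube $[0,1]^{d+1}$ is the \emph{cell} of level $0$. It contains the $B^{d+1}$ \emph{boxes} $\mathcal I_{j_0}\times\dots\times\mathcal I_{j_d}$, indexed by \emph{letters} $(j_0,\dots,j_d)$. Cut each box in time into $1/\rho$ cells of level $1$, each of duration $\rho^2$ and spatial side $\rho$. Each such cell is a parabolic copy of the unit cube, and we repeat the construction inside it.

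For a word $\ii$ of $l$ letters, let $E_\ii$ be the union of the level-$l$ cells reached by choosing, at each level and in every cell, the box named by the corresponding letter. These sets are disjoint, and each has volume $\rho^{(d+1)l}$. Let $E^l$ be their union. For $l\ge1$, the projection of $E^l$ on any coordinate axis is a compact subset of $\mathcal I$ of length $(B\rho)^l=20^{-l}$.

\begin{lemma}\label{lem:cantor}
There are $\Lambda,C\ge1$, depending only on $d$ and $B$, with the following property. For every $l\ge1$ and every word $\ii$ of length $l$, there is a flow $v$, equal to $\mathbf 1$ outside $Q_0$ and constant on $E_\ii$, such that
\[
\Lambda^{-1}\le\frac{v_k}{v_0}\le\Lambda\quad\text{for all }k,\qquad\int_{E_\ii}v_0\,dz=\beta^l,\qquad\int_{E^l}v_0\,dz\le C\beta^l.
\]
\end{lemma}
\begin{proof}
We use two kinds of flows from Lemma \ref{lem:block}.

\emph{Selectors.} Given a letter $(j_0,\dots,j_d)$, take $\bar v=\mathbf 1$. Choose $\varphi_k$ with values in $[0,\vartheta B-1]$, equal to $\vartheta B-1$ on $\mathcal I_{j_k}$, and supported in its $\rho$-neighborhood. Then $\int\varphi_k\le\vartheta$. The resulting flow equals $(\vartheta B)^d\mathbf 1$ on the chosen box. On each other box it is a constant vector, whose entries are at most $B^d$ and have ratios at most $B$.

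\emph{Filters.} Let $\bar v$ be one of these finitely many vectors. Fix $l_0$ with $20^{-l_0}\le\vartheta/(2B)$, and let $\lambda=(\beta/2)^{l_0/d}$. Choose $\varphi_k\in C_c^\infty(\mathcal I)$ with values in $[\lambda-1,0]$, equal to $\lambda-1$ on the $k$th projection of $E^{l_0}$, and with $\int|\varphi_k|\le\vartheta/B$. The resulting flow equals $(\beta/2)^{l_0}\bar v$ on $E^{l_0}$.

Suppose that a flow equals a multiple of $\bar v$ on a cell. We may replace it there by the same multiple of a rescaled selector or filter with exterior value $\bar v$. The result is again a flow.

Start from $\mathbf 1$, and write $\ii|s$ for the first $s$ letters of $\ii$. For $s=0,\dots,l-1$, insert the selector of letter number $s+1$ in each level-$s$ cell of $E_{\ii|s}$. In each level-$(s+1)$ cell of $E_{\ii|s}\setminus E_{\ii|s+1}$, insert the matching filter. Insert it again in all subcells $l_0$ levels deeper, and so on, $\lfloor(l-s-1)/l_0\rfloor$ times in all.

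Each value of the final flow is a scalar multiple of a value of a selector or a filter. There are finitely many of these, each positive and constant outside a compact set. This gives $\Lambda$, independent of $l$ and $\ii$. On $E_\ii$ we have $v=(\vartheta B)^{dl}\mathbf 1$, so the mass of $E_\ii$ is $\beta^l$. On $E^l\cap(E_{\ii|s}\setminus E_{\ii|s+1})$ we have
\[
v_0\le(\vartheta B)^{ds}B^d(\beta/2)^{l-s-l_0}.
\]
This set has volume at most $\rho^{(d+1)s}$, so its mass is at most $B^d(2/\beta)^{l_0}2^{-(l-s)}\beta^l$. Summing over $s$ finishes the proof.
\end{proof}

We also need the regularity theory of Bellman equations, in the following form. For $\alpha>0$ it follows from the Evans--Krylov and Schauder estimates. For $\alpha=0$ the bound follows from the $W^{1,2}_p$ estimate with $p>d+2$. See \cite{DKL,Kry87,Wang}.

\begin{lemma}\label{lem:EK}
Let $\Sigma_a$, $a\in\A$, be finitely many positive definite matrices. Let $b$ and $g$ be smooth, $\mathbb Z^d$-periodic in $x$, and zero for $t$ near $0$ and $1$. Then
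\[
\partial_t\psi+\max_a\tfrac12\tr(\Sigma_a\nabla^2\psi)+b\cdot\nabla\psi+g=0,\qquad\psi(1,\cdot)=0,
\]
has a periodic solution in $C^{1+\alpha_0/2,2+\alpha_0}([0,1]\times\R^d)$ for some $\alpha_0>0$. For $\alpha\in[0,1]$, the quantity $|\psi|_\infty+\|\nabla\psi\|_\alpha$ is bounded in terms of $d$, $\alpha$, $(\Sigma_a)$, $\|b\|_\alpha$ and $\|g\|_\alpha$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Constants may depend on $d,\alpha,B$, but not on the depth $l$.

\emph{Step 1: the models.} Fix a nonzero bump in $C_c^\infty((0,1)^{d+1})$ with values in $[0,1]$. There are $M:=B^{(d+1)l}$ words of length $l$. For each word $\ii$, let $g_\ii$ be the sum of the rescaled copies of the bump in the level-$l$ cells of $E_\ii$, extended periodically in $x$. Let
\[
g:=\sum_\ii g_\ii\le1,\qquad\zeta:=(2\Lambda)^{-1/2}\rho^{\alpha l}.
\]
The cells have parabolic size $\rho^l$, so $\|\zeta g_\ii\|_\alpha$ and $\|\zeta g\|_\alpha$ are at most $C$.

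Let $\A=\{0,\dots,d\}$ and let $\mathsf e_1,\dots,\mathsf e_d$ be the standard basis. Model $\ii$ is
\[
\Sigma_0=\Lambda^{-1}I,\quad\Sigma_k=\Lambda^{-1}I+d\Lambda\,\mathsf e_k\mathsf e_k^T,\quad b_\ii=\zeta g_\ii\mathsf e_1,\quad r=-\kappa\zeta g,\quad h(x)=x_1,
\]
where $\sigma=\Sigma^{1/2}$ and $\kappa\in(0,1)$ is chosen in Step 2. The convex hull of the $\Sigma_a$ contains every diagonal matrix with entries in $[\Lambda^{-1},\Lambda]$.

Lemma \ref{lem:EK}, with source $\zeta g_\ii+r$, gives a solution $J_\ii=x_1+\psi_\ii$ of the HJB equation of model $\ii$. Its $q$-function is
\[
q_\ii=\tfrac12\tr(\Sigma_a\nabla^2J_\ii)-\max_{a'}\tfrac12\tr(\Sigma_{a'}\nabla^2J_\ii).
\]
Let $\F$ consist of these $M$ pairs. In model $\ii$, the residual of pair $\mathbf j$ is $(b_\ii-b_{\mathbf j})\cdot\nabla J_{\mathbf j}$. So (i) and (ii) hold with $L$ independent of $l$.

\emph{Step 2: the regret of one episode.} The \emph{null model} has the same $\sigma,r,h$ and zero drift. Consider a strategy for one episode, and let $\PP_0$ and $\PP_\ii$ be its laws in the null model and in model $\ii$. Put
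\[
y(\ii):=\E_0\int_0^1g_\ii\,dt,\qquad y:=\sum_\ii y(\ii).
\]
Girsanov's theorem gives
\begin{equation}\label{eq:KLlow}
\KL(\PP_0\|\PP_\ii)\le\tfrac12\Lambda\zeta^2y(\ii)\le\tfrac14y(\ii).
\end{equation}
For $Y\in[0,1]$, the difference $|\sqrt{\E_\ii Y}-\sqrt{\E_0Y}|$ is at most the $L^2$ distance between the square roots of the two densities. This distance is at most $\sqrt{\KL(\PP_0\|\PP_\ii)}$. Hence $\E_\ii\int_0^1g_\ii\,dt\in[y(\ii)/4,3y(\ii)]$ and $\E_\ii\int_0^1g\,dt\in[y/4,3y]$.

Subtract the constant $\int x_1\,d\omega$ from all rewards. The expected reward in model $\ii$ is then $\zeta\,\E_\ii\int_0^1(g_\ii-\kappa g)\,dt$. It lies between
\begin{equation}\label{eq:two}
\zeta\big(y(\ii)/4-3\kappa y\big)\qquad\text{and}\qquad\zeta\big(3y(\ii)-\kappa y/4\big).
\end{equation}

The same bounds hold for the diffusion with covariance $\mathrm{diag}(v_k/v_0)$, where $v$ is the flow of Lemma \ref{lem:cantor} for $\ii$, made periodic in $x$. Without drift, this diffusion is a Brownian motion up to a time $t_0=t_0(d)>0$. So the density of $X_{t_0}$ modulo $\mathbb Z^d$ lies between two positive constants, whatever $\omega$ is. By \eqref{eq:flow} and the comparison principle, the density at later times lies between $cv_0$ and $Cv_0$. Thus $y(\ii)\ge c\beta^l$ and $y\le C\beta^l$ for this diffusion. Fix $\kappa$ so small that its reward in model $\ii$ is at least $c_1\zeta\beta^l$, with $c_1>0$.

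Its covariance lies in the convex hull of the $\Sigma_a$. By It\^o's formula, its reward is therefore at most the value given by $J_\ii$. By \eqref{eq:value}, that value is approached by playing $(J_\ii,q_\ii)$ with vanishing mesh. So the optimal value of model $\ii$ is at least $c_1\zeta\beta^l$. By \eqref{eq:two}, every strategy has regret at least
\begin{equation}\label{eq:onelow}
\zeta\big(c_1\beta^l+\kappa y/4-3y(\ii)\big)
\end{equation}
in model $\ii$. Its regret is also nonnegative.

\emph{Step 3: the cost of finding $\ii$.} Fix a learning algorithm. Let $y_n(\ii)$ and $y_n$ be the quantities above for its strategy in episode $n$. They are functions of the history before that episode. Set
\[
Z:=\frac{\kappa M}{20\Lambda\zeta^2},\qquad N_l:=\Big\lceil\frac Z{c_1\beta^l}\Big\rceil,
\]
and suppose that $l$ is large and $N\ge N_l$. Let $n_*\le N$ be the first $n$ with $\sum_{k\le n}(c_1\beta^l+\kappa y_k/4)\ge Z$. Since $y_n\le1$,
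\[
\sum_\ii\sum_{n\le n_*}y_n(\ii)=\sum_{n\le n_*}y_n\le\frac{4Z}\kappa+1\le\frac{5Z}\kappa.
\]
So for some word $\ii$, the variable $Y:=\sum_{n\le n_*}y_n(\ii)$ has mean at most $5Z/(\kappa M)$ in the null model.

By \eqref{eq:KLlow} and the chain rule, the laws of the first $n_*$ episodes in the null model and in model $\ii$ have relative entropy at most
\[
\frac12\Lambda\zeta^2\cdot\frac{5Z}{\kappa M}=\frac18.
\]
By Pinsker's inequality, their total variation distance is at most $1/4$. The event $\{Y\le20Z/(\kappa M)\}$ has probability at least $3/4$ in the null model, and hence at least $1/2$ in model $\ii$. On this event, summing \eqref{eq:onelow} up to $n_*$ gives
\[
\Reg_N\ge\zeta Z\Big(1-\frac{60}{\kappa M}\Big)\ge\frac{cM}\zeta\ge c\big(B^{d+1}\rho^{-\alpha}\big)^l.
\]

\emph{Step 4: the exponent.} The number $N_l$ is comparable to $(B^{d+1}\rho^{-2\alpha}\beta^{-1})^l$. Given a large $N$, take the largest $l$ with $N_l\le N$. Then $N\le CN_l$ and $|\F|\le M\le N$. The bound of Step 3 becomes $\Reg_N\ge cN^{\theta_B}$, where
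\[
\theta_B=\frac{\log(B^{d+1}\rho^{-\alpha})}{\log(B^{d+1}\rho^{-2\alpha}\beta^{-1})}.
\]
Both $B\rho$ and $B\beta$ depend only on $d$. Hence $\theta_B\to\frac{d+1+\alpha}{d+2+2\alpha}$ as $B\to\infty$, and it remains to take $B$ large.
\end{proof}

\section{Conclusion}\label{sc5}

For uniformly elliptic diffusions, realizability is enough for online $q$-learning, and the optimal regret depends on where the control acts. With drift control the exponent is $1/2$. With volatility control it is $(d+1+\alpha)/(d+2+2\alpha)$ in the worst case over the ellipticity constant. Entropy regularization gives logarithmic regret under the conditions of Theorem \ref{thm:log}.

Several questions remain. First, we do not identify the exponent for a fixed ellipticity ratio. It should be related to the sharp exponents in Krylov's estimate; see \cite{CTW} for the elliptic problem and \cite{DL} for one space dimension. Second, it is open whether a gradient method, such as the one in \cite{JZ,TZ}, can attain our rates. Third, we have assumed bounded coefficients and continuously observed paths, and our constants grow exponentially with the horizon. Linear--quadratic models, discrete observations and long horizons need further work.

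\begin{thebibliography}{99}
\bibitem{AFK} P. Amortila, D. J. Foster and A. Krishnamurthy. Scalable online exploration via coverability. arXiv:2403.06571, 2024.
\bibitem{AFS} K. Astala, D. Faraco and L. Sz\'ekelyhidi. Convex integration and the $L^p$ theory of elliptic equations. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.}, 7:1--50, 2008.
\bibitem{Birge} L. Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42:273--325, 2006.
\bibitem{BHX} J. Blanchet, L. Hao and R. Xu. Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758, 2026.
\bibitem{CTW} S. Chen, N. S. Trudinger and X.-J. Wang. Sharp maximum estimates for linear uniformly elliptic equations with measurable coefficients. arXiv:2610.23596, 2026.
\bibitem{DKL} H. Dong, N. V. Krylov and X. Li. On fully nonlinear elliptic and parabolic equations with VMO coefficients in domains. \emph{St. Petersburg Math. J.}, 24:39--69, 2013.
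\bibitem{DL} H. Dong and Z. Li. On one-space dimensional parabolic equations with measurable coefficients: Sobolev estimates and the Alexandrov maximum principle. arXiv:2609.25568, 2026.
\bibitem{HJZ} Y. Huang, Y. Jia and X. Y. Zhou. Sublinear regret for a class of continuous-time linear-quadratic reinforcement learning problems. arXiv:2407.17226, 2024.
\bibitem{JOZ} Y. Jia, D. Ouyang and Y. Zhang. Accuracy of discretely sampled stochastic policies in continuous-time reinforcement learning. arXiv:2503.09981, 2025.
\bibitem{JZ} Y. Jia and X. Y. Zhou. $q$-learning in continuous time. \emph{J. Mach. Learn. Res.}, 24(161):1--61, 2023.
\bibitem{JKALS} N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. E. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. In \emph{ICML}, 2017.
\bibitem{Kry80} N. V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.
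\bibitem{Kry87} N. V. Krylov. \emph{Nonlinear Elliptic and Parabolic Equations of the Second Order}. Reidel, 1987.
\bibitem{Kry08} N. V. Krylov. \emph{Lectures on Elliptic and Parabolic Equations in Sobolev Spaces}. AMS, 2008.
\bibitem{LVC} F. Liu, L. Viano and V. Cevher. What can online reinforcement learning with function approximation benefit from general coverage conditions? arXiv:2304.12886, 2023.
\bibitem{MWZZ} J. Ma, G. Wang, J. Zhang and X. Y. Zhou. Learning to solve stochastic controls with unknown drifts and running rewards: theory, algorithms and convergence. arXiv:2609.14972, 2026.
\bibitem{MPZ} S. Menozzi, A. Pesce and X. Zhang. Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. \emph{J. Differential Equations}, 272:330--369, 2021.
\bibitem{Mou} W. Mou. Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930, 2026.
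\bibitem{Serre} D. Serre. Divergence-free positive symmetric tensors and fluid dynamics. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 35:1209--1234, 2018.
\bibitem{TZ} W. Tang and X. Y. Zhou. Regret of exploratory policy improvement and $q$-learning. arXiv:2411.01302, 2024.
\bibitem{WZZ} H. Wang, T. Zariphopoulou and X. Y. Zhou. Reinforcement learning in continuous time and space: a stochastic control approach. \emph{J. Mach. Learn. Res.}, 21(198):1--34, 2020.
\bibitem{Wang} L. Wang. On the regularity theory of fully nonlinear parabolic equations: I, II. \emph{Comm. Pure Appl. Math.}, 45:27--76 and 141--178, 1992.
\bibitem{WAS} G. Weisz, P. Amortila and C. Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In \emph{ALT}, 2021.
\bibitem{XFBJK} T. Xie, D. J. Foster, Y. Bai, N. Jiang and S. M. Kakade. The role of coverage in online reinforcement learning. In \emph{ICLR}, 2023.
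\bibitem{XJ} T. Xie and N. Jiang. Batch value-function approximation with only realizability. In \emph{ICML}, 2021.
\bibitem{YZYZ} C. Yao, Y. P. Zhang, L. Yang and Y. Zhu. A model-free continuous-time RL algorithm from discrete-time off-policy data with end-to-end guarantees. arXiv:2610.28915, 2026.
\bibitem{ZYZYZ} R. Zhao, Y. Yu, A. Y. Zhu, C. Yang and D. Zhou. Sample and computationally efficient continuous-time reinforcement learning with general function approximation. arXiv:2505.14821, 2025.
\end{thebibliography}

\end{document}
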